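# MINIMAX ERROR EXPONENTS FOR SIMULTANEOUS INPUT DATA COLLECTION AND SIMULATION WITH MANY INPUT SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the smallest worst-case probability of false selection achievable when input data collection and simulation run side by side until a deadline. The simulator is a Lipschitz black box, the noise is sub-Gaussian, the constants are known, and the best design is separated by an indifference zone. For a growing number of input sources of comparable size, we derive an explicit error exponent that no procedure can exceed to first order, however it adapts its sources, designs and simulation inputs. The exponent is attained for two designs, and for a number of designs that tends to infinity at most exponentially in the deadline. Attainment requires a monotonicity condition, which holds, for example, when the sources are equally important. The optimal procedure gradually forgets input data, although the data are stationary. With two designs, simultaneity can reduce the exponent by an unbounded factor.

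## 1 INTRODUCTION

A simulation study that compares several designs needs two resources: data to estimate the input distributions, and computing time to run the model. Under a deadline it is natural to use both at once. Early replications then run under poor input estimates, and the last data arrive too late to be simulated. This matters most in large models. A supply chain model may have hundreds of demand and lead time parameters, whose estimation errors add up.

Wang and Zhou (2023) formulated this simultaneous resource allocation problem. They simulate under the cumulative input estimate, average the recent outputs, and optimize a Gaussian approximation to the decay rate of the probability of false selection (PFS). Their work raises a more basic question: what is the best rate that *any* simultaneous procedure can guarantee?

We answer it for Lipschitz black-box simulators with sub-Gaussian noise, an indifference zone, and many input sources of comparable size.

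1. We give an explicit exponent $\Gamma$ that no adaptive procedure can beat to first order. The sources enter through two numbers, a total variance and an effective dimension.
2. We attain $\Gamma$ for two designs and for many designs, under a monotonicity condition on the data collection schedule. The procedure simulates under a discounted input estimate.
3. We quantify the cost of simultaneity. The exponent is zero up to a threshold deadline and then grows *cubically*. With two designs, collecting the same amount of data beforehand gives at least quadratic growth.

### 1.1 Literature Review

Wu and Zhou (2017) and Xu et al. (2020) divide one budget between data collection and subsequent simulation. Wu et al. (2022) introduced the moving-average estimator for streaming data and built fixed-confidence procedures from sub-Gaussian and Lipschitz bounds. Gonzalez-Hodar and Song (2025) use a metamodel. Wang and Zhou (2025) extend Wang and Zhou (2023) to several data budgets and prove convergence of their allocations, again for rates derived from asymptotic normality. Song and Kim (2025) obtain a large deviations rate for a posterior criterion, with a finite parameter set and static sampling ratios. These works keep the number of sources fixed. To our knowledge, none bounds the PFS of all simultaneous procedures.

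Without input uncertainty, Glynn and Juneja (2004) found the optimal static rate. Adaptive procedures generally cannot match it on every instance (Goldberger 2026; Li and Wan 2026). We therefore use the worst-case formulation of Bechhofer (1954). Baharav et al. (2022) study adaptive sampling of coordinates for evaluating a *known* function.

Several of our tools are borrowed. The input estimate is a risk-sensitive filter (Speyer et al. 1992; Kleptsyna et al. 2009). Such filters are known to be linked to least favorable models under relative entropy (Boel et al. 2002; Levy and Nikoukhah 2013). We linearize quadratic forms as in Hsu et al. (2012). The screening step follows the idea of Hassidim et al. (2020) that aggressive elimination gives sharp constants with many arms. The main new ingredient is the construction in Section 4, which defeats every adaptive choice of sources.

## 2 PROBLEM STATEMENT

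There are $K\ge2$ designs and $S$ input sources, with unknown parameter $\theta^c\in\mathbb R^S$. Design $i$ has expected performance $\mu_i(\theta)$ under input $\theta$, and $\delta_{ij}=\mu_i-\mu_j$. A random variable $X$ is $v$-sub-Gaussian if $\mathbb E e^{u(X-\mathbb EX)}\le e^{vu^2/2}$ for all real $u$.

**Assumption 1 (Input Data)** An observation from source $s$ costs $c_s$, has mean $\theta_s^c$, and is $\nu_s^2$-sub-Gaussian. Observations are independent, and identically distributed within each source.

**Assumption 2 (Black-Box Simulator)** A replication of design $i$ under any $\theta\in\mathbb R^S$ reveals only its output. Given $(i,\theta)$, the output is independent of everything else, has mean $\mu_i(\theta)$, and is $\sigma^2$-sub-Gaussian. For all $i,j,\theta,\theta'$,
$$|\delta_{ij}(\theta)-\delta_{ij}(\theta')|\le\|\theta-\theta'\|:=\Big(\sum_sL_s^2(\theta_s-\theta'_s)^2\Big)^{1/2}.$$

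**Assumption 3 (Indifference Zone)** Some design $b$ satisfies $\delta_{bi}(\theta^c)\ge\delta$ for all $i\ne b$.

The positive constants $c_s,\nu_s,L_s,\sigma,\delta$ are known. An *instance* consists of a parameter, data distributions and a simulator satisfying these assumptions.

### 2.1 Sequential Resource Allocation

There are $T$ stages, with stage-wise budgets $T_I\ge\max_sc_s$ for data and $T_S=mK$ for simulation, where $m$ is a positive integer.

In stage $t$, a procedure runs at most $T_S$ replications. It chooses their designs and inputs freely, using earlier outputs and the data from stages before $t$. It also requests observations, using everything seen so far. The total data cost through stage $t$ is at most $tT_I$. Randomization is allowed. After stage $T$ the procedure selects a design $\hat b$. Define
$$\mathrm{PFS}^*=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb P(\hat b\ne b).$$

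Let $\tau_s=c_s/T_I\le1$ be the time taken by one observation, and put $\ell_s=L_s\nu_s\sqrt{\tau_s}$. From now on we measure $\theta_s$ in units of $\nu_s\sqrt{\tau_s}$. An observation is then $(1/\tau_s)$-sub-Gaussian, and $\|\theta\|^2=\sum_s\ell_s^2\theta_s^2$. Set
$$A=\sum_s\ell_s^2,\qquad D=\frac{(\sum_s\ell_s)^2}{A},\qquad B=\begin{cases}4\sigma^2/T_S,&K=2,\\ K\sigma^2/T_S,&K\ge3.\end{cases}$$
Here $A$ measures input uncertainty, $B$ measures simulation noise, and $D\in[1,S]$ is the effective dimension. The probability vectors $\alpha_s=\ell_s^2/A$ and $\beta_s=\ell_s/\sum_j\ell_j$ satisfy
$$\alpha_s=D\beta_s^2,\qquad \sum_s\alpha_s/\beta_s=D.\tag{1}$$

Our asymptotic statements concern the following regime.

**Assumption 4 (Many Comparable Sources)** $S\to\infty$, while $\delta$, $\sigma$, $m$, $T_I/S$ and all $c_s$ and $L_s\nu_s$ stay in a fixed compact subset of $(0,\infty)$.

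In this regime $A$ and $B$ are of order $1$, $D$ is of order $S$, and $\alpha_s,\beta_s,\tau_s$ are of order $1/S$.

### 2.2 The Optimal Exponent

Put $T_0=AD/\delta^2$ and $h_\infty=\delta^2/(2(A+B))$. For $0\le h<h_\infty$, define
$$r_h=\delta-\sqrt{2Bh},\qquad g_h(r)=\frac{r^2}{A}+\frac{(\delta-r)_+^2}{B}-2h,\qquad \Phi(h)=\int_{r_h}^{\delta}\frac{\delta-r}{B\,g_h(r)}\,dr.$$
The minimum of $g_h$ is $2(h_\infty-h)>0$, attained at $r^*=\delta A/(A+B)$. The exponent is
$$\boxed{\ \Gamma=\max_{0\le h<h_\infty}\{hT-D\,\Phi(h)\}.\ }\tag{2}$$

**Lemma 1** The derivative
$$\Phi'(h)=\int_{r_h}^\infty\frac{2r}{A\,g_h(r)^2}\,dr\tag{3}$$
increases continuously and strictly from $A/\delta^2$ to $\infty$. Hence $\Gamma=0$ for $T\le T_0$. For $T>T_0$, we have $\Gamma>0$, and the maximizer is the unique solution of $D\Phi'(h)=T$.

*Proof.* Differentiation gives
$$\Phi'(h)=\frac1{g_h(r_h)}+\int_{r_h}^\infty\frac{2(\delta-r)_+}{Bg_h(r)^2}\,dr.$$
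Substituting $1/g_h(r_h)=\int_{r_h}^\infty g_h'/g_h^2\,dr$ proves (3). Both the integrand and the domain in (3) increase with $h$. At $h=0$ the integral equals $A/\delta^2$. As $h\uparrow h_\infty$, the function $g_h$ acquires a double zero at $r^*>\lim r_h$, so the integral diverges. □

For $T>T_0$, we let $h$ denote this maximizer. The *monotonicity condition* is
$$(1-\rho)\,\frac{A(\delta-r_h)}{B\,r_h}\le1,\qquad\text{where }\rho=\min_s\frac{\alpha_s}{\beta_s}\in(0,1].\tag{M}$$

**Theorem 1 (Minimax Exponent)** Suppose Assumptions 1–4 hold and $T>T_0$.

(a) For every $K\ge2$, $\ \log\mathrm{PFS}^*\ge-\Gamma-O(T/\sqrt S)$.

(b) If (M) holds and $K=2$, then $\log\mathrm{PFS}^*\le-\Gamma+O(T/S)$.

(c) If (M) holds, $K\to\infty$ and $\log K=O(T)$, then $\log\mathrm{PFS}^*\le-\Gamma+o(T)$.

In cases (b) and (c), if $T/T_0$ is bounded away from $1$, then
$$\mathrm{PFS}^*=\exp\{-(1+o(1))\Gamma\}.$$

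**Remark 1.** Condition (M) says that the schedule of Section 3.1 never requests a negative amount of data. Lemma 2 shows that either of the following is sufficient:

(i) $\rho\ge 1/(1+\sqrt{B/(A+B)})$, with any deadline. This includes equal $\ell_s$.

(ii) $T\le(1+B/A)^2T_0$, with arbitrary $\ell_s$.

**Remark 2.** The threshold $T_0$ is sharp for every fixed $K$, without (M). Since $\mathrm{PFS}^*$ is nonincreasing in $T$, part (a) at the deadline $\lfloor T_0\rfloor+1$ gives $\log\mathrm{PFS}^*\ge-O(\sqrt S)$ for $T\le T_0$. For $T\ge(1+\varepsilon)T_0$, Theorem 2 and Lemma 4, applied at a deadline satisfying (ii), give $\log\mathrm{PFS}^*\le-cS$ for some $c>0$.

**Remark 3.** We do not determine the exact exponent for fixed $K\ge3$, for bounded $S$, or when (M) fails. For fixed $K\ge3$, Algorithm 1 attains (2) with $2B$ in place of $B$, provided (M) holds for that value. The remaining gap is then a factor of two in the simulation budget. Theorems 2 and 3 are finite-sample bounds and hold for all $K$ and $S$.

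Parts (b) and (c) are proved in Section 3, and part (a) in Section 4. The last assertion follows because $\Gamma$ is then of order $T$: insert a small fixed $h$ into (2) and use Lemma 1.

## 3 ALGORITHM

### 3.1 A Continuous-Time Plan

Let $T>T_0$ and write $g=g_h$. For $0<t\le T$, define $r(t)$ by
$$t=D\int_{r(t)}^\infty\frac{2u}{A\,g(u)^2}\,du.$$
By Lemma 1, $r$ decreases strictly from $\infty$ to $r(T)=r_h$. Let $t_0$ solve $r(t_0)=\delta$, and set
$$z(t)=\frac{A(\delta-r(t))_+}{B\,r(t)},\qquad Z(t)=\int_0^tz,\qquad I(t)=\frac{D}{g(r(t))},\qquad p(t)=2h-\frac{(\delta-r(t))_+^2}{B}.$$
Also put $\psi(z)=\delta^2z/(2(A+Bz))$. This function is concave and bounded by $\delta^2/(2B)$.

The plan treats the precision of the input estimate as an inventory $I$. Data replenish it at rate $1$, and simulation consumes it at rate $z$. By time $t$, source $s$ should have received collection time
$$n_s(t)=\alpha_sZ(t)+\beta_sI(t).\tag{4}$$

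**Lemma 2** The plan has the following properties.

(a) $I+Z=t$, $\ r^2=A(D/I+p)$, and $p'=-Dz/I^2$. On $(0,t_0]$ we have $z=0$ and $p=2h$. On $[t_0,T]$, $p$ decreases strictly to $0$ and $I\ge T_0$.

(b) The exponent satisfies
$$\Gamma=\int_0^T\Big[\psi(z)-\frac{Dz}{2I}\Big]dt=\int_0^T\Big[\frac{zp}{2}+\frac{(\delta-r)_+^2}{2B}\Big]dt.\tag{5}$$

(c) $z$ is nondecreasing and $z(T)<1+\sqrt{1+A/B}$. Under (M), every $n_s$ is nondecreasing. Each condition in Remark 1 implies (M).

(d) If $t,u\in(0,T]$ and $Z(u)<t$, then
$$\frac{D}{t-Z(u)}+p(u)\ge \frac{r(t)^2}{A}.$$

*Proof.* (a) We have $r'=-Ag^2/(2Dr)$. Thus $I'=Ag'/(2r)=1-z$ with $I(0+)=0$, and $p'=-zg^2/D$. The identity $r^2/A=g+p$ holds by definition. On $[t_0,T]$ it gives $g\le\delta^2/A$, so $I\ge T_0$. The other claims are immediate.

(b) Substitution shows that $\psi(z)=zr^2/(2A)+(\delta-r)_+^2/(2B)$. By (a), both integrands in (5) equal $h-pI'/2$. Integration by parts gives
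$$hT+\tfrac12\int_0^TIp'\,dt=hT-D\Phi(h).$$

(c) Since $r$ decreases, $z$ is nondecreasing. The bound on $z(T)$ follows from $\delta-r_h<\delta\sqrt{B/(A+B)}$. Condition (M) reads $(1-\rho)z(T)\le1$, and
$$n_s'=\beta_s\big[1-(1-\alpha_s/\beta_s)z\big].$$
So (M) gives $n_s'\ge0$. Condition (i) implies (M) by the bound on $z(T)$. Under (ii), $r_h^2=AD/I(T)\ge AD/T\ge(r^*)^2$, so $z(T)\le1$.

(d) The derivative of the left side in $u$ is
$$Dz(u)\big[(t-Z(u))^{-2}-(u-Z(u))^{-2}\big].$$
It is nonpositive for $u<t$ and nonnegative for $u>t$. At $u=t$, equality holds by (a). □

### 3.2 Forgetting Approach: A Multi-Stage Procedure

A *schedule* specifies, for $1\le t<T$, numbers $z_t\ge0$ and cumulative observation counts $N_{s,t}$. The counts are nondecreasing, with $N_{s,0}=0$ and $\sum_s\tau_sN_{s,t}\le t$. Define
$$y_{s,t}=\tau_sN_{s,t}-\alpha_s(z_1+\dots+z_t).$$
The schedule is *admissible* if $y_{s,t}>0$ for all $s$ whenever $z_t>0$.

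---

**Algorithm 1** Simulation with Forgetting

**Input:** an admissible schedule and a number $B'>0$. Set $w_t=\delta z_t/(A+B'z_t)$.

**For** $t=1,\dots,T-1$:

1. In stage $t$, collect $N_{s,t}-N_{s,t-1}$ observations $Y$ from each source $s$.
2. For each source with new observations, set
$$\hat\theta_{s,t}=\frac{y_{s,t-1}\hat\theta_{s,t-1}+\tau_s\sum_{\text{new}}Y}{y_{s,t-1}+\tau_s(N_{s,t}-N_{s,t-1})}.$$
Leave the other coordinates unchanged.
3. If $z_t>0$, run $m$ replications of each design under $\hat\theta_t$ in stage $t+1$. Call their averages $\bar X_{i,t}$.

**Output:** a design maximizing $U_i=\sum_tw_t\bar X_{i,t}$.

---

The cumulative sample mean would give the old estimate weight $\tau_sN_{s,t-1}$ in step 2. Algorithm 1 lowers this weight according to how much simulation has already relied on those data. Define
$$\hat\Gamma=\sum_{t:\,z_t>0}\Big[\frac{\delta^2z_t}{2(A+B'z_t)}-\frac12\sum_s\log\Big(1+\frac{\alpha_sz_t}{y_{s,t}}\Big)\Big].$$

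**Theorem 2 (Finite-Sample Guarantee)** Under Assumptions 1–3, Algorithm 1 with $B'=2\sigma^2/m$ has PFS at most $(K-1)e^{-\hat\Gamma}$.

The proof uses the margin $\Delta=\sum_tw_t(\delta-\|\hat\theta_t-\theta^c\|)$ and the sum $V=\sum_tw_t^2$.

**Lemma 3** For every $B'>0$, $\ \mathbb Ee^{-\Delta}\le\exp(-\hat\Gamma-B'V/2)$.

*Proof.* Fix a source and drop its index. Put
$$e_t=\hat\theta_t-\theta^c,\qquad H_t=\tfrac12\sum_{k\le t}\alpha z_ke_k^2,\qquad C_t=\prod_{k\le t}(1+\alpha z_k/y_k)^{1/2},$$
omitting terms with $z_k=0$. We claim that, once $N_t\ge1$,
$$\mathbb E\exp(H_t+ue_t)\le C_t\exp\Big(\frac{u^2}{2y_t}\Big)\quad\text{for all }u\in\mathbb R.\tag{6}$$

Let $\bar y=y_{t-1}+\tau(N_t-N_{t-1})=y_t+\alpha z_t$. Then $\bar ye_t$ equals $y_{t-1}e_{t-1}$ plus an independent, centered, $\tau(N_t-N_{t-1})$-sub-Gaussian variable. The induction hypothesis therefore gives
$$\mathbb E\exp(H_{t-1}+ue_t)\le C_{t-1}\exp\big(u^2/(2\bar y)\big).$$
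This also holds at the first stage with data, where $y_{t-1}=H_{t-1}=0$.

Replace $u$ by $u+\sqrt{\alpha z_t}\,\xi$, with $\xi$ an independent standard normal variable, and average over $\xi$. The left side becomes the left side of (6). The right side becomes $C_{t-1}(\bar y/y_t)^{1/2}\exp(u^2/(2y_t))$. This proves (6).

Taking $u=0$ and multiplying over the independent sources,
$$\mathbb E\exp\Big(\sum_t\frac{z_t}{2A}\|\hat\theta_t-\theta^c\|^2\Big)\le\prod_{s,t}\Big(1+\frac{\alpha_sz_t}{y_{s,t}}\Big)^{1/2}.$$
To finish, use $w_tR\le z_tR^2/(2A)+Aw_t^2/(2z_t)$ with $R=\|\hat\theta_t-\theta^c\|$, together with
$$w_t\delta-\frac{Aw_t^2}{2z_t}=\frac{\delta^2z_t}{2(A+B'z_t)}+\frac{B'w_t^2}{2}.\qquad\square$$

*Proof of Theorem 2.* Let $\xi_i=\sum_tw_t(\bar X_{i,t}-\mu_i(\hat\theta_t))$. Given all input data, the $\xi_i$ are independent, centered and $(V\sigma^2/m)$-sub-Gaussian. Assumptions 2 and 3 give
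$$U_b-U_i\ge\Delta+\xi_b-\xi_i.\tag{7}$$
Hence $\mathbb P(U_b\le U_i)\le e^{V\sigma^2/m}\,\mathbb Ee^{-\Delta}\le e^{-\hat\Gamma}$. Sum over $i\ne b$. □

**Lemma 4** Suppose Assumption 4 and (M) hold and $T>T_0$. For large $S$, the schedule
$$N_{s,t}=\lfloor n_s(t)/\tau_s\rfloor,\qquad z_t=Z(t)-Z(t-1)$$
is admissible. With $B'=B$, it satisfies $\hat\Gamma\ge\Gamma-O(T/S)$. The same holds with $B$ replaced by $2B$ throughout.

*Proof.* The counts are nondecreasing by Lemma 2(c). They meet the budget because $\sum_sn_s(t)=t$.

If $z_t>0$, then $I(t)\ge T_0$, which is of order $S$. Therefore
$$y_{s,t}\ge\beta_sI(t)-\tau_s\ge(1-O(1/S))\beta_sI(t)>0.$$
Since $I'=1-z$ is bounded, also $I(u)\le(1+O(1/S))I(t)$ for $u\in[t-1,t]$. By (1) and $\log(1+x)\le x$,
$$\frac12\sum_s\log\Big(1+\frac{\alpha_sz_t}{y_{s,t}}\Big)\le(1+O(1/S))\int_{t-1}^t\frac{Dz}{2I}\,du.$$
By (5) and $\Gamma\ge0$, the integral of $Dz/(2I)$ over $[0,T]$ is $O(T)$. Concavity gives
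$$\sum_{t<T}\psi(z_t)\ge\int_0^T\psi(z)\,dt-\frac{\delta^2}{2B}.$$
Now apply (5), noting that $S=O(T)$. The only property of $B$ used is that it is of order $1$. □

For $K=2$ we have $B=2\sigma^2/m$. Theorem 2 and Lemma 4 therefore prove Theorem 1(b).

### 3.3 Screening for Many Designs

For $K\ge3$ we have $B=\sigma^2/m$, so attaining $\Gamma$ requires removing the competitor's noise from (7). One screening step does this when $K$ is large.

---

**Algorithm 2** Forgetting with Screening

**Input:** $\varepsilon\in(0,1)$. Set $T'=T-\lceil\varepsilon T\rceil$ and $k=\lceil\varepsilon^4K\rceil$.

1. Run Algorithm 1 through stage $T'$, with $B'=B$ and the schedule of Lemma 4, setting $z_t=0$ for $t\ge T'$.
2. Keep the $k$ designs with the largest $U_i$.
3. In the remaining stages, simulate these designs equally under $\bar\theta=\sum_tw_t\hat\theta_t/\sum_tw_t$.

**Output:** the design with the largest sample mean in step 3, or any design if all weights vanish.

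---

*Proof of Theorem 1(c).* Truncating the schedule loses at most $\delta^2/(2B)$ per stage. Thus $\hat\Gamma\ge\Gamma-O(\varepsilon T+T/S)$. If all weights vanish, then $\hat\Gamma=0$ and the final bound below is trivial. Otherwise consider three events.

* $E_1=\{\Delta+\xi_b\le\varepsilon T\}$.
* $E_2=\{\Delta\le\varepsilon T\}$.
* $E_3$: at least $k$ of the $\xi_i$ exceed $\varepsilon T$.

By Lemma 3 and Markov's inequality, $E_1$ and $E_2$ each have probability at most $e^{\varepsilon T-\hat\Gamma}$.

Since $w_t\le\delta/B$, each $\xi_i$ is conditionally $(T\delta^2/B)$-sub-Gaussian. Conditional independence gives
$$\mathbb P(E_3)\le2^K\exp\Big(-\frac{k\varepsilon^2BT}{2\delta^2}\Big).$$
For fixed $\varepsilon$ and large $S$ and $K$, this is at most $e^{-\Gamma}$, because $\Gamma\le h_\infty T$.

Outside $E_1\cup E_3$, inequality (7) shows that $b$ survives step 2. Outside $E_2$, convexity of the norm gives
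$$\delta_{bi}(\bar\theta)\ge\delta-\|\bar\theta-\theta^c\|\ge\frac{\Delta}{\sum_tw_t}\ge\frac{\varepsilon B}{\delta}\qquad(i\ne b).$$
For $K\ge\varepsilon^{-4}$, each survivor receives at least $mT/(4\varepsilon^3)$ replications. Outside the three events, step 3 thus fails with probability at most $K\exp(-BT/(16\varepsilon\delta^2))$. As $\log K=O(T)$, this is at most $e^{-\Gamma}$ for small $\varepsilon$.

Altogether, $\log\mathrm{PFS}^*\le-\Gamma+O(\varepsilon T+T/S)$ for large $S$ and $K$. Let $\varepsilon\downarrow0$. □

## 4 OPTIMALITY OF THE ALGORITHMS

**Theorem 3 (Finite-Sample Lower Bound)** Suppose Assumptions 1–3 hold, $K\ge2$ and $T>T_0$. Put $\bar\alpha=\max_s\alpha_s$ and
$$\Gamma^+=\Gamma+2h+\frac{2\delta^2T\sqrt{\bar\alpha}}{B}.$$
Every procedure has PFS at least $\frac12\exp(-\Gamma^+-2\sqrt{\Gamma^+})$ on some instance with Gaussian data and outputs.

Under Assumption 4, $\bar\alpha=O(1/S)$ and $\sqrt{\Gamma^+}=O(\sqrt T)=O(T/\sqrt S)$. Thus Theorem 3 implies Theorem 1(a).

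In the hard instances, the designs differ only near $\theta^c$. We construct an auxiliary law $\mathbb Q$ under which the data point to a decoy that approaches $\theta^c$ gradually. The decoy's speed responds to the procedure's requests, and keeps the simulation inputs away from $\theta^c$ at a controlled cost in relative entropy.

### 4.1 The Decoy

Fix a procedure. Under $\mathbb Q$, the coordinates of $\theta^c$ are independent $\mathcal N(0,S+2h)$ variables, and every simulation output is independent $\mathcal N(0,\sigma^2)$ noise.

To generate the input data, we maintain posterior means $x_s$ and variances $v_s$, a level $q$, a clock $u$ and a cost $J$. Initially
$$x_s=0,\qquad v_s=S+2h,\qquad q=2h,\qquad u=1,\qquad J=0.$$
Define the continuous function $\tilde Z$ on $[0,2h]$ by $\tilde Z(p(t))=Z(t)$ for $t\in[t_0,T]$. The current state determines the potential
$$G(a)=2J+\sum_s\log\frac{v_s}{v_s-a}-au-\int_a^{2h}\tilde Z,\qquad0\le a\le q.$$

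When the procedure requests an observation from source $s$, put $\gamma=(v_s-q)/v_s$ and proceed as follows.

1. Return $Y\sim\mathcal N\big(x_s+\gamma(\theta_s^c-x_s),\ \gamma q+1/\tau_s\big)$.
2. Update $x_s$ and $v_s$ by Bayes' rule. Add $\tau_s$ to $u$, and add $\frac12[\tau_sq-\log(1+\tau_s\gamma q)]$ to $J$.
3. Replace $q$ by the largest maximizer of the updated $G$ on $[0,q]$.

Step 1 amounts to observing a decoy that differs from $\theta_s^c$ by noise of variance $q$.

Outputs and the procedure's choices carry no further information about $\theta^c$. So, given the observed history, its coordinates remain independent $\mathcal N(x_s,v_s)$ variables. Given that history, $Y$ has variance $v_s-q+1/\tau_s$ and covariance $v_s-q$ with $\theta_s^c$. Hence step 2 gives
$$\frac1{v_s^{\rm new}-q}=\frac1{v_s-q}+\tau_s.\tag{8}$$
In particular, $v_s>q$ at all times.

The relative entropy of the distribution in step 1 with respect to $\mathcal N(\theta_s^c,1/\tau_s)$ is
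$$\tfrac12\big[\tau_s\gamma q-\log(1+\tau_s\gamma q)+\tau_s(1-\gamma)^2(\theta_s^c-x_s)^2\big].$$
Since $(1-\gamma)v_s=q$, its conditional expectation given the observed history is exactly the increment of $J$.

**Lemma 5** For every sequence of requests, the state initially and after each request satisfies
$$J\le h+\frac12\int_0^Tzp\,dt,\qquad\sum_s\frac1{v_s-q}\le u-\tilde Z(q).\tag{9}$$

*Proof.* Initially $G\le0$ on $[0,2h]$, because
$$S\log\frac{S+2h}{S+2h-a}\le\frac{Sa}{S+2h-a}\le a.$$

Consider a request from source $s$, and put $y=1/(v_s-q)$. Then
$$\frac{v_s}{v_s-a}=\frac{1+qy}{1+(q-a)y},\qquad 1+q(y+\tau_s)=(1+qy)(1+\tau_s\gamma q).$$
By (8), step 2 changes $G(a)$ by
$$\tau_s(q-a)-\log\frac{1+(q-a)(y+\tau_s)}{1+(q-a)y}\le q-a.$$
Evaluate this at the new level. It shows that the maximum of $G$ over its current domain rises by at most the decrease in $q$. These decreases total at most $2h$, so $G(0)\le2h$ at all times. Integration by parts gives
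$$\int_0^{2h}\tilde Z=-\int_0^TZp'\,dt=\int_0^Tzp\,dt,$$
and the first inequality follows.

The second inequality says that $G'(q)\le0$. It holds initially with equality. Step 2 leaves $G'(q)$ unchanged, by (8). If step 3 lowers $q$, the new level maximizes $G$ on an interval extending to its right, so the derivative there is nonpositive. □

### 4.2 The Signal in One Replication

Define $f(\theta)=(\delta-\|\theta-\theta^c\|)_+$.

**Lemma 6** If $\theta$ is the input of a replication in stage $t$, then
$$\mathbb E_{\mathbb Q}\big[f(\theta)^2\mid\text{observed history}\big]\le(\delta-r(t))_+^2+4\delta^2\sqrt{\bar\alpha}.$$

*Proof.* Only data from earlier stages are available, so $u\le t$. Put $y_s=1/(v_s-q)$ and $\tilde I=t-\tilde Z(q)$. By (9), $0<\sum_sy_s\le\tilde I$. By Lemma 2(d),
$$F:=A(q+D/\tilde I)\ge r(t)^2.$$

The procedure may have neglected some sources, so we truncate their variances. Let
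$$a_s=A\alpha_s\Big(q+\min\Big\{\frac1{y_s},\frac{2}{\beta_s\tilde I}\Big\}\Big)\le\ell_s^2v_s.$$
For $y,y_0>0$ we have $\min\{1/y,2/y_0\}\ge2/y_0-y/y_0^2$. Taking $y_0=\beta_s\tilde I$ and using (1),
$$\sum_sa_s\ge A\Big(q+\frac{2D}{\tilde I}-\frac{D\sum_sy_s}{\tilde I^2}\Big)\ge F.$$
Also $\beta_s\le\bar\alpha$, since $A\le(\max_j\ell_j)\sum_j\ell_j$. Therefore
$$a_s\le A\big(\alpha_sq+2\beta_sD/\tilde I\big)\le2\bar\alpha F.$$

Shifting a centered normal variable increases its square stochastically. Given the history, $\|\theta-\theta^c\|^2$ thus stochastically dominates $r(t)^2W$, where
$$W=\frac{\sum_sa_s\zeta_s^2}{\sum_sa_s}$$
and the $\zeta_s$ are independent standard normal variables. Here $\mathbb EW=1$ and $\operatorname{Var}W\le4\bar\alpha$.

With $\bar r=\min\{r(t),\delta\}$,
$$(\delta-r(t)\sqrt W)_+\le\delta-\bar r+\bar r\,|W-1|.$$
The second moment of the right side is at most
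$$(\delta-\bar r+2\bar r\sqrt{\bar\alpha})^2\le(\delta-\bar r)^2+4\delta^2\sqrt{\bar\alpha}.\qquad\square$$

### 4.3 Change of Measure

*Proof of Theorem 3.* Let replication $n$ use design $j_n$ and input $\theta^{(n)}$, and let $X_n$ be its output. Put $f_n=f(\theta^{(n)})$ and
$$\Psi=\frac{1}{2BT_S}\,\mathbb E_{\mathbb Q}\sum_nf_n^2.$$
The function $(\delta-r(t))_+^2/(2B)$ is nondecreasing with maximum $h$. Its sum over the stages therefore exceeds its integral by at most $h$. Lemmas 5 and 6, with the second form of (5), give
$$\mathbb E_{\mathbb Q}J+\Psi\le\Gamma^+.\tag{10}$$

Now define a mixture $\mathbb P$ of genuine instances. Draw $\theta^c$ from the same prior, and draw $b$ uniformly and independently. Observations from source $s$ are $\mathcal N(\theta_s^c,1/\tau_s)$. Outputs are normal with variance $\sigma^2$ and means
$$\mu_j(\theta)=\big(\mathbf 1\{j=b\}-1/K\big)f(\theta).$$
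Every difference $\delta_{ij}$ is $0$ or $\pm f$. Since $f$ is 1-Lipschitz and $f(\theta^c)=\delta$, Assumptions 1–3 hold.

Extend $\mathbb Q$ by drawing $b$ after the procedure ends, uniformly among the designs other than $\hat b$. False selection then has $\mathbb Q$-probability one. By Jensen's inequality,
$$\mathbb P(\hat b\ne b)\ge\exp\Big(-\mathbb E_{\mathbb Q}\log\frac{d\mathbb Q}{d\mathbb P}\Big).\tag{11}$$

The prior on $\theta^c$ and the procedure's decision rules cancel in the likelihood ratio. The draw of $b$ contributes $\log(K/(K-1))\le\log2$. The input data contribute $\mathbb E_{\mathbb Q}J$ in expectation. The outputs contribute
$$\sum_n\frac{(\mathbf 1\{j_n=b\}-1/K)^2f_n^2}{2\sigma^2}-M_b,\qquad M_i:=\sum_n\frac{(\mathbf 1\{j_n=i\}-1/K)f_nX_n}{\sigma^2}.$$

Average over $b\ne\hat b$. The average of $(\mathbf 1\{j_n=b\}-1/K)^2$ is at most
$$\frac{(1-1/K)^2+(K-2)/K^2}{K-1}=\frac{K^2-K-1}{K^2(K-1)}\le\frac{\sigma^2}{BT_S}.$$
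So the quadratic term contributes at most $\Psi$.

Since $\sum_iM_i=0$, the average of $-M_b$ is $M_{\hat b}/(K-1)$. Under $\mathbb Q$, each $X_n$ is centered and independent of $\theta^c$ and the past. The summands of each $M_i$ are therefore orthogonal, and
$$\frac{\mathbb E_{\mathbb Q}M_{\hat b}}{K-1}\le\frac{\big(\sum_i\mathbb E_{\mathbb Q}M_i^2\big)^{1/2}}{K-1}=\frac{\big(2(1-1/K)BT_S\Psi/\sigma^2\big)^{1/2}}{K-1}\le2\sqrt\Psi.$$

By (10) and $J\ge0$, the expectation in (11) is at most $\log2+\Gamma^++2\sqrt{\Gamma^+}$. Some instance in the mixture has PFS at least the average. □

## 5 THE PRICE OF SIMULTANEITY

Let $\mathrm{PFS}^*_{\rm ser}$ be the minimax PFS when the whole data budget $TT_I$ is spent before the $TT_S$ replications begin. This serial benchmark uses the same resources but takes twice as long.

**Theorem 4** Write $\kappa=T/T_0$. In (a) and (b), $\delta$, $A$ and $B$ are fixed.

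(a) As $\kappa\downarrow1$,
$$\Gamma\sim\frac{AD}{24B}(\kappa-1)^3.$$

(b) As $\kappa\to\infty$,
$$\Gamma=\frac{T\delta^2}{2(A+B)}\Big[1-(3+o(1))\Big(\frac{\pi^2B}{A\kappa^2}\Big)^{1/3}\Big].$$

(c) Suppose Assumptions 1–4 hold, $K=2$, and $\kappa$ stays in a compact subset of $(1,\infty)$. Then
$$-\log\mathrm{PFS}^*_{\rm ser}\ge\frac{AD(\sqrt\kappa-1)^2}{2(A+B)}-O(1).$$
If (M) holds, then also $-\log\mathrm{PFS}^*_{\rm ser}\ge\Gamma+cT$ for some $c>0$ and all large $S$.

**Remark 4.** Let $K=2$, and let first $S\to\infty$ and then $\kappa\downarrow1$. By Theorems 1 and 4, the ratio of the serial exponent to the simultaneous exponent tends to infinity.

**Remark 5.** The leading term in (b) has the form of the rate in Wang and Zhou (2023), with worst-case sensitivities and both variance inflation factors equal to one. It is approached slowly. For $A=B$ and $\kappa\approx6.70$, the maximizer in (2) is $h_\infty/2$ and $\Gamma\approx0.44D$, whereas the leading term is about $1.68D$.

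*Proof.* (a) For $r\ge r_h$ we have $r^2/A-2h\le g_h(r)\le r^2/A$. Hence (3) gives, as $h\downarrow0$,
$$\Phi'(h)=\frac{A}{\delta^2}\Big(1+\frac{2\sqrt{2Bh}}{\delta}+O(h)\Big).$$
The maximizer therefore satisfies $h\sim\delta^2(\kappa-1)^2/(8B)$. Integrate $\partial\Gamma/\partial T=h$ from $T_0$.

(b) Put $\epsilon=h_\infty-h$, which tends to zero by Lemma 1. For $r\le\delta$,
$$g_h(r)=(1/A+1/B)(r-r^*)^2+2\epsilon.$$
The point $r^*$ is interior to the limiting range of integration in $\Phi$. It follows that
$$\Phi(h)\sim\frac{a}{\sqrt\epsilon},\qquad a^2=\frac{\pi^2\delta^2AB}{2(A+B)^3}.$$
Thus
$$h_\infty T-\Gamma=\min_\epsilon\{\epsilon T+D\Phi(h_\infty-\epsilon)\}\sim3T\Big(\frac{Da}{2T}\Big)^{2/3}.$$
Substitute $D/T=\delta^2/(A\kappa)$.

(c) Choose $Z\in(0,T-T_0]$ and put $n_s=\alpha_sZ+\beta_s(T-Z)$. Collect $\lfloor n_s/\tau_s\rfloor$ observations from source $s$, and then run $mT$ replications per design under the sample mean. The proof of Theorem 2 applies with one update, $z_1=Z$ and $B'=B/T$. Rounding changes each logarithm by $O(1/S)$, so
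$$-\log\mathrm{PFS}^*_{\rm ser}\ge T\psi(Z/T)-\frac12\sum_s\log\frac{n_s}{n_s-\alpha_sZ}-O(1).\tag{12}$$
By (1), the subtracted sum, including its factor $1/2$, is at most $DZ/(2(T-Z))$. Choose $Z$ with
$$\frac{Z}{T-Z}=\frac{A(\sqrt\kappa-1)}{A+B}.$$
Then $T-Z\ge T/\sqrt\kappa\ge T_0$, and (12) gives the first claim.

For the second claim, take $Z=Z(T)$, so that $n_s=n_s(T)$. Under (M), $n_s(T)\ge n_s(t)$ for all $t$. Hence
$$\frac12\sum_s\log\frac{n_s}{n_s-\alpha_sZ}=\sum_s\int_0^T\frac{\alpha_sz(t)}{2(n_s(T)-\alpha_sZ(t))}\,dt\le\int_0^T\frac{Dz}{2I}\,dt.$$
Since $z$ vanishes before $t_0$, Jensen's inequality on $[t_0,T]$ gives
$$T\psi(Z/T)-\int_0^T\psi(z)\,dt\ge\frac{\delta^2Z}{2}\Big[\frac1{A+BZ/T}-\frac1{A+BZ/(T-t_0)}\Big].$$
Both $t_0=I(t_0)\ge T_0$ and $Z\ge2A\Gamma/\delta^2$ are of order $T$. The right side is therefore at least a positive constant times $T$. Combine this with (5) and (12). □
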